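# The Birthday Problem with Choices and Zero-Error List Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single collision destroys the zero-error property of a random codebook, and by the birthday paradox that collision comes early. We ask what is gained when every message receives $d$ independent random codewords and the encoder, who sees all of them, keeps one per message. For every discrete memoryless channel, every fixed list size $L$, every fixed $d\ge2$, and codewords with i.i.d. letters, we determine the threshold rate in single-letter form. On the identity channel it is the Rényi entropy of order $d/(d-1)$, for every $L$. For $L=1$ and $d=2$ we locate the threshold much more precisely. If two random letters are confusable with probability $p<1$, then the critical number of messages at blocklength $n$ is $p^{-n}/2$, up to an exponentially small relative error.

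## I. Introduction

Random coding works well when a small error probability is tolerated, because a few badly placed codewords do little harm. Zero-error communication [2], [3] tolerates none. Noorzad, Effros, Langberg, and Kostina [1] studied the resulting loss. Consider a channel with distinguishability hypergraph $G$ and a codebook whose letters are i.i.d. with distribution $P$. They showed that the codebook is a zero-error $L$-list code with probability tending to one if its rate satisfies

$$R<\frac{L}{L+1}\,I_{L+1}(G,P). \tag{1}$$

Here $2^{-LI_{L+1}(G,P)}$ is the probability that $L+1$ random letters are confusable. They also showed that (1) is tight when $G$ is complete multipartite.

The usual response to collisions is expurgation, which abandons the affected messages. We instead require that every message be served, and we give each one a constant amount of freedom. Each message draws $d$ candidate codewords, and the encoder selects one of them. At which rates does some selection form a zero-error list code?

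Theorem 2 answers this question for all finite channels, all fixed $L\ge1$ and $d\ge2$, and i.i.d. letters. The threshold is

$$R_{L,d}(G,P)=\min_Q\big\{J_{L+1}(G,Q)+d\,D(Q\|P)\big\},$$

where $J_{L+1}(G,Q)$, defined in (2), is the usual expurgated rate for composition $Q$. The threshold is at least $I_{L+1}(G,P)$, so a second candidate removes the factor $L/(L+1)$ from (1). Further candidates can help for a given $P$, but they do not raise the maximum of the threshold over $P$.

For $L=1$ and $d=2$ the threshold rate is exactly $I_2(G,P)$. Theorem 3 shows that, whenever this rate is positive, the transition takes place at $\frac12\,2^{nI_2(G,P)}$ messages, within a window of exponentially small relative width.

### A. The Birthday Problem with Choices

On the identity channel, our question has the following form. Each of $2^{nR}$ people is offered $d$ random dates, drawn from $P^n$, and must adopt one of them as a birthday. Can they coordinate so that no $L+1$ of them share a birthday?

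For $d=1$, the threshold is $\frac{L}{L+1}H_{L+1}(P)$ by [1], where $H_\alpha$ is the Rényi entropy. Corollary 4 shows that for $d\ge2$ it is $H_{d/(d-1)}(P)$. Thus, once there is a choice, the order of the entropy is set by the number of candidates, and the list size drops out.

### B. Prior Works

The model with one candidate is that of [1]. For uniform letters, Guruswami *et al.* [4] determine one-candidate threshold rates for a class of symmetric properties that includes zero-error list recovery. Expurgated rates for general list-decoding problems appear, for example, in [5].

The noiseless case with choices has been studied in the theory of data structures. With $L=1$ and uniform $P$ it is cuckoo hashing [6], whose critical load with two choices is $1/2$. The work closest to Theorem 2 is that of Devroye, Lugosi, Park, and Szpankowski [7] on multiple-choice tries. In our language, they treat the identity channel with $L=1$, obtain the rate $H_2(P)$ for $d=2$, and show that the Shannon entropy is approached for large $d$. We are not aware of an earlier exact rate for fixed $d\ge3$ and non-uniform $P$, even on that channel, or of any treatment of general channels.

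The case $L=1$, $d=2$ is a random 2-SAT problem with dependent clauses. The threshold for independent clauses is due to Chvátal and Reed [8] and Goerdt [9]. The work closest to Theorem 3 is that of Bradonjić and Perkins [10], who find the threshold when literals are uniform points in a cube of fixed dimension and nearby points form clauses. In their model almost all points have neighborhoods of the same measure. In ours, these measures can differ by exponential factors, and almost all conflicts can involve words that are atypical for $P$.

A successful selection is also an independent transversal of the conflict hypergraph. Criteria based on the maximum degree, such as Haxell's [11], do not suffice here, because below our threshold a word may take part in exponentially many conflicts.

Our proofs borrow several tools. The achievability proof uses prices, as in auction algorithms [12], and witness trees, as in load balancing [13]. Its main step controls arbitrary overlaps within a tree by uncrossing a supermodular function (see [14]). The converse uses hypergraph containers [15], [16], the blowing-up method [17], and a conditioning step modeled on the convex decompositions of Hązła, Holenstein, and Mossel [18]. The proof of Theorem 3 adapts the "bicycles" and "snakes" of [8].

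Section II describes the model, Section III states the results, and Section IV contains the proofs.

## II. Hypergraphs, Candidates, and Selections

Let $(\mathcal X,W(y|x),\mathcal Y)$ be a channel with finite alphabets. A tuple of inputs is *confusable* if some output has positive probability under each of its entries. The edges of the distinguishability hypergraph $G=G(W)$ are the sets of inputs that are not confusable. A tuple of words in $\mathcal X^n$ is confusable for $W^n$ exactly when it is confusable in every coordinate.

The hypergraph $G$ is *complete multipartite* if $\mathcal X$ has a partition for which a tuple is confusable exactly when its entries lie in one part. This holds for every deterministic channel.

Fix a list size $L\ge1$, and write

$$k:=L+1$$

throughout. Let $\mathcal S\subseteq\mathcal X^k$ be the set of confusable $k$-tuples. It contains the constant tuples and is invariant under permutations of the entries. By [1, Proposition 2], a map $f\colon[M]\to\mathcal X^n$ is a zero-error $L$-list code if and only if no $k$ distinct messages have confusable codewords.

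Fix a distribution $P$ on $\mathcal X$. After deleting unused inputs, we may assume that $P$ has full support. A *slot* is a pair $(m,j)\in[M]\times[d]$, and distinct slots of the same message $m$ are *siblings*. The slots hold independent words $F_n(m,j)$ with distribution $P^n$. A selection $s\colon[M]\to[d]$ is *valid* if $m\mapsto F_n(m,s(m))$ is a zero-error $L$-list code. We study

$$\pi_n(M,d):=\Pr\{\text{a valid selection exists}\}.$$

This probability is nonincreasing in $M$ and nondecreasing in $d$.

Logarithms are binary, and $H$ and $D$ denote entropy and divergence. For $\alpha>1$, set

$$H_\alpha(P):=\frac{1}{1-\alpha}\log\sum_xP(x)^\alpha,\qquad D_\alpha(P\|P'):=\frac1{\alpha-1}\log\sum_xP(x)^\alpha P'(x)^{1-\alpha}.$$

Distances between distributions are measured in the maximum norm. We use the standard estimates of the method of types [19] without further comment.

## III. Random Zero-Error List Codes with Choices

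The quantity introduced in [1] is

$$I_{L+1}(G,P):=-\frac1L\log P^k(\mathcal S).$$

For a distribution $Q$ on $\mathcal X$, define

$$J_{L+1}(G,Q):=\frac1L\min_V D(V\|Q^k)=\frac1L\min_V\big\{kH(Q)-H(V)\big\}, \tag{2}$$

where $V$ ranges over the distributions on $\mathcal S$ whose $k$ marginals all equal $Q$. For $d\ge2$, define

$$R_{L,d}(G,P):=\min_Q\big\{J_{L+1}(G,Q)+d\,D(Q\|P)\big\}. \tag{3}$$

To interpret (3), note that at rate $R$ about $2^{n(R-dD(Q\|P))}$ messages have only candidates of type $Q$. These messages must all be placed inside one type class.

**Proposition 1.** *Let $L\ge1$ and $d\ge2$.*

*(i) We have $R_{1,2}(G,P)=I_2(G,P)$. For $(L,d)\neq(1,2)$,*

$$R_{L,d}(G,P)=\sup_{P'}\Big\{I_{L+1}(G,P')-\frac{L+1}{L}D_\alpha(P\|P')\Big\},\qquad \alpha=\frac{Ld}{Ld-L-1},$$

*where $P'$ ranges over the distributions with the same support as $P$.*

*(ii) We have $R_{L,d}(G,P)\ge I_{L+1}(G,P)$ and $\max_PR_{L,d}(G,P)=\max_PI_{L+1}(G,P)$.*

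*(iii) The rate $R_{L,d}(G,P)$ is nondecreasing in $d$ and tends to $J_{L+1}(G,P)$ as $d\to\infty$.*

*(iv) If $G$ is complete multipartite and $P^*$ is the distribution that $P$ induces on the parts, then*

$$R_{L,d}(G,P)=H_{d/(d-1)}(P^*),\qquad J_{L+1}(G,P)=H(P^*).$$

Our main result says that, at the level of rates, the overloading of a single type class is the only obstruction.

**Theorem 2.** *Fix a channel $W$, a distribution $P$, a list size $L\ge1$, and a rate $R>0$. Let $M_n=\lfloor2^{nR}\rfloor$. For every fixed $d\ge2$,*

$$\lim_{n\to\infty}\pi_n(M_n,d)=\begin{cases}1,&R<R_{L,d}(G,P),\\ 0,&R>R_{L,d}(G,P).\end{cases}$$

*If instead $d=d_n\to\infty$ with $\log d_n=o(n)$, the same holds with $J_{L+1}(G,P)$ in place of $R_{L,d}(G,P)$.*

For unique decoding with two candidates, we also determine the constant in front of the exponential. It is the same for every channel.

**Theorem 3.** *Let $L=1$, and suppose that $I_2(G,P)>0$. There is a constant $c=c(G,P)>0$ such that*

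$$\lim_{n\to\infty}\pi_n(M_n,2)=\begin{cases}1,&\text{if } M_n\le(1-2^{-cn})\cdot\frac12\,2^{nI_2(G,P)}\text{ for all large }n,\\[2pt] 0,&\text{if } M_n\ge(1+2^{-cn})\cdot\frac12\,2^{nI_2(G,P)}\text{ for all large }n.\end{cases}$$

For example, on Shannon's pentagon channel with uniform inputs, the critical number of messages is $\frac12(5/3)^n$.

On the identity channel, words are confusable only when they are equal. Proposition 1(iv) and the two theorems therefore give the following answer to the question of Section I-A.

**Corollary 4.** *Fix $L\ge1$, $d\ge2$, and a distribution $P$ on a finite set. Offer each of $\lfloor2^{nR}\rfloor$ people $d$ independent dates with distribution $P^n$. The probability that each can adopt one offered date, with no date adopted more than $L$ times, tends to one if $R<H_{d/(d-1)}(P)$ and to zero if $R>H_{d/(d-1)}(P)$. If $L=1$, $d=2$, and $P$ is not a point mass, the critical population is $\frac12\,2^{nH_2(P)}$ in the sense of Theorem 3.*

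## IV. Proofs

### A. Proof of Proposition 1

Set $a:=Ld/k-1$. Then $a\ge0$, with equality only for $(L,d)=(1,2)$. For a distribution $V$ on $\mathcal S$ with marginals $V_1,\dots,V_k$, let

$$\Phi(V):=D(V\|P^k)+a\sum_{i=1}^kD(V_i\|P).$$

This function is continuous, convex, and invariant under permutations of the $k$ coordinates. It therefore has an exchangeable minimizer. If all marginals of $V$ equal $Q$, then $\Phi(V)=D(V\|Q^k)+Ld\,D(Q\|P)$. Hence the minimum in (3) is attained, and

$$L\,R_{L,d}(G,P)=\min_V\Phi(V), \tag{4}$$

where $V$ ranges over *all* distributions on $\mathcal S$.

(i) If $a=0$, the right side of (4) is $-\log P^2(\mathcal S)=I_2(G,P)$.

Let $a>0$. For exchangeable $V$,

$$\Phi(V)=\sup_U\sum_{x\in\mathcal S}V(x)\log\frac{V(x)}{\prod_ig_U(x_i)},\qquad g_U:=P^{1+a}U^{-a},$$

where $U$ ranges over the distributions of full support. The sum is convex in $V$ and concave in $U$, and the exchangeable distributions on $\mathcal S$ form a compact convex set. The minimax theorem gives

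$$L\,R_{L,d}(G,P)=\sup_U\Big\{-\log\sum_{x\in\mathcal S}\prod_ig_U(x_i)\Big\}.$$

Write $g_U=ZP'$, where $P'$ is a distribution and $Z>0$. The expression in braces is $LI_{L+1}(G,P')-k\log Z$. The map $U\mapsto P'$ is a bijection of the distributions of full support. The condition $\sum_xU(x)=1$ reads $Z^{1/a}=\sum_xP(x)^{1+1/a}P'(x)^{-1/a}$. Since $1+1/a=\alpha$, this says that $\log Z=D_\alpha(P\|P')$.

(ii) Take $P'=P$ in (i) for the inequality. The equality of the maxima then follows from $D_\alpha\ge0$.

(iii) Monotonicity and the bound $R_{L,d}(G,P)\le J_{L+1}(G,P)$ follow from (3). Let $Q^{(d)}$ attain (3), and let $V^{(d)}$ attain (2) for $Q^{(d)}$. Then $d\,D(Q^{(d)}\|P)\le J_{L+1}(G,P)$, so $Q^{(d)}\to P$. Along a subsequence, $V^{(d)}$ converges to some $V$ with marginals $P$. Along this subsequence,

$$LR_{L,d}(G,P)\ge kH(Q^{(d)})-H(V^{(d)})\to kH(P)-H(V)\ge LJ_{L+1}(G,P).$$

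(iv) Under any $V$ in (2), all $k$ letters lie in one part, and that part has distribution $Q^*$. Thus

$$H(V)\le H(Q^*)+k\big(H(Q)-H(Q^*)\big),$$

with equality when the letters are independent given the part. So $J_{L+1}(G,Q)=H(Q^*)$. The least value of $D(Q\|P)$ for a given $Q^*$ is $D(Q^*\|P^*)$. Therefore

$$R_{L,d}(G,P)=(d-1)\min_{Q^*}\sum_jQ^*(j)\log\frac{Q^*(j)}{P^*(j)^{d/(d-1)}}=H_{d/(d-1)}(P^*).\qquad\blacksquare$$

### B. Proof of Theorem 2: Achievability

By Proposition 1(iii) and monotonicity in $d$, it suffices to treat fixed $d$. Write $R^*=R_{L,d}(G,P)$, choose $R'$ with $R<R'<R^*$, and set

$$\delta:=\tfrac12L(R^*-R'),\qquad t_0:=\lfloor R'/\delta\rfloor+1,\qquad t_1:=L(d-1)t_0.$$

We will assign a price to each slot and let every message take its cheapest slot.

**Divergences of sets of slots.** For a set $A$ of slots, let $T_A$ be the joint type of their words, and put

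$$\Delta(A):=D(T_A\|P^{|A|}),\qquad\Delta(\emptyset):=0.$$

We write $\Delta(u)$ for $\Delta(\{u\})$. The function $\Delta$ is nonnegative and nondecreasing. It is supermodular, because it is the sum of $-H(T_A)$ and an additive function of $A$.

A *conflict* is a set $e$ of $k$ slots, from distinct messages, whose words are confusable. Its joint type is supported on $\mathcal S$, so (4) gives

$$\Delta(e)+a\sum_{v\in e}\Delta(v)\ge LR^*. \tag{5}$$

With probability tending to one,

$$\Delta(B\times[d])\le R'|B|\quad\text{for all }B\subseteq[M_n]\text{ with }|B|\le Lt_1+1. \tag{6}$$

Indeed, there are at most $2^{nRj}$ sets of size $j$, and each violates (6) with probability at most $(n+1)^{|\mathcal X|^{dj}}2^{-nR'j}$. We assume (6) from now on. The rest of the argument is deterministic.

**Trees.** We define *trees rooted at a slot $u$*, and their values, recursively.

- The *leaf* at $u$ is a tree of value $\Delta(u)$.
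- Let $e$ be a conflict containing $u$. For each $v\in e\setminus\{u\}$ and each sibling $w$ of $v$, let $\mathsf T_w$ be a tree rooted at $w$. A node labeled $e$ with these $L(d-1)$ children is a tree rooted at $u$, of value
$$\delta-a\sum_{v\in e}\Delta(v)+\sum_w\operatorname{val}(\mathsf T_w).$$

The *size* of a tree is its number of conflict nodes. The same slots and conflicts may occur in a tree any number of times.

**Lemma 5.** *Every tree of size $t\le t_1$ has value at most $R'-t\delta$.*

*Proof.* List one set for each node of the tree: the set $e$ for a node labeled $e$, and $\{u\}$ for a leaf at $u$. Call this multiset $\mathcal A$. Applying (5) at each conflict node gives

$$\operatorname{val}(\mathsf T)\le t\delta-tLR^*+\sum_{A\in\mathcal A}\Delta(A). \tag{7}$$

An *entry* is a pair consisting of a conflict node and one of its $L$ non-root slots. Let $c(m)$ be the number of entries whose slot belongs to message $m$, increased by one if the root of $\mathsf T$ belongs to $m$. Then $\sum_mc(m)=Lt+1$.

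An entry with slot $v$ accounts for one occurrence of $v$ in $\mathcal A$. It also accounts for one occurrence of each sibling of $v$, as the root of a child. Every occurrence of a slot in $\mathcal A$, other than the root of $\mathsf T$, arises in this way. Hence each slot of message $m$ lies in at most $c(m)$ members of $\mathcal A$.

As long as $\mathcal A$ has two members that are not nested, replace them by their union and their intersection. This preserves the number of members containing each slot. By supermodularity, it does not decrease $\sum\Delta(A)$. It strictly increases $\sum|A|^2$, so the process ends with a chain $A_1\supseteq A_2\supseteq\cdots$.

A slot of $A_j$ lies in at least $j$ members. So $A_j\subseteq B_j\times[d]$, where $B_j:=\{m:c(m)\ge j\}$. Since $|B_j|\le Lt+1$, monotonicity and (6) give

$$\sum_{A\in\mathcal A}\Delta(A)\le\sum_j\Delta(B_j\times[d])\le R'\sum_j|B_j|\le R'(Lt+1).$$

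Substituting in (7) yields $\operatorname{val}(\mathsf T)\le R'+t\delta-tL(R^*-R')=R'-t\delta$. $\square$

**Prices.** Call a tree *admissible* if the subtree at each of its nodes, including the top node, has nonnegative value.

Every admissible tree has size less than $t_0$. Otherwise, take a minimal subtree of size at least $t_0$. Its size is at most $1+L(d-1)(t_0-1)\le t_1$. By Lemma 5 its value is at most $R'-t_0\delta<0$, a contradiction.

There are therefore finitely many admissible trees. Let the price $h(u)$ be the largest value of an admissible tree rooted at $u$. Leaves are admissible, so $h(u)\ge\Delta(u)\ge0$. Moreover, for every conflict $e$ and every $u\in e$,

$$h(u)\ge\delta-a\sum_{v\in e}\Delta(v)+\sum_{v\in e\setminus\{u\}}\ \sum_{w\text{ sibling of }v}h(w). \tag{8}$$

This is clear if the right side is negative. Otherwise the right side is the value of an admissible tree rooted at $u$.

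**The selection.** Let each message select a slot of least price. Suppose that a conflict $e$ consists of selected slots, and put $\Lambda:=\sum_{v\in e}h(v)$. Each sibling $w$ of a slot $v\in e$ has $h(w)\ge h(v)$. Since $a\ge0$ and $\Delta(v)\le h(v)$, inequality (8) gives

$$h(u)\ge\delta-a\Lambda+(d-1)\big(\Lambda-h(u)\big)\qquad\text{for all }u\in e.$$

Sum over the $k$ slots of $e$. Because $ka=Ld-L-1$, we obtain

$$\Lambda\ge k\delta+\big(L(d-1)-ka\big)\Lambda=k\delta+\Lambda,$$

which is impossible. The selection is therefore valid. $\blacksquare$

### C. Proof of Theorem 2: Converse

We first show that a random constant-composition codebook of rate above $J_{L+1}$ is so unlikely to have zero error that a union bound over all selections is affordable.

Fix a distribution $Q$, put $J:=J_{L+1}(G,Q)$, and let $V$ attain (2). By convexity we may take $V$ exchangeable. Let $Q_n\to Q$ be $n$-types with $\operatorname{supp}Q_n\subseteq\operatorname{supp}Q$, and let $\mathcal T_n$ be the type class of $Q_n$. Let $\beta_n\in(0,1]$ satisfy $\log(1/\beta_n)=o(n)$. Call a $k$-tuple of words *$\epsilon$-good* if it is confusable and its joint type is within $\epsilon$ of $V$.

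**Lemma 6.** *There is a sequence $\epsilon_n\to0$ such that, for every $A\subseteq\mathcal T_n$ with $|A|\ge\beta_n|\mathcal T_n|/2$, the set $A^k$ contains at least $2^{nH(V)-o(n)}$ tuples that are $\epsilon_n$-good. The $o(n)$ term does not depend on $A$.*

*Proof.* We have $Q^n(A)\ge\xi_n:=\beta_nQ^n(\mathcal T_n)/2=2^{-o(n)}$.

Draw words $(X_1,\dots,X_k)$ from $V^n$. Let $\Sigma_t:=\{X_{1t},\dots,X_{kt}\}$ be the set of letters in coordinate $t$, and let $\Sigma:=\Sigma_1\times\dots\times\Sigma_n$. Every $k$-tuple of words from the box $\Sigma$ is confusable.

Given $\Sigma$, the coordinates are independent. By exchangeability, all the $X_i$ have the same conditional law $\mu_\Sigma$, which is a product measure on $\Sigma$. Since $\mathbb E\,\mu_\Sigma(A)=Q^n(A)\ge\xi_n$, we have $\mu_\Sigma(A)\ge\xi_n/2$ with probability at least $\xi_n/2$.

For a product measure $\mu$ on words of length $n$ and a nonempty set $B$, the bounded differences inequality [20], applied to the Hamming distance from $B$, gives

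$$\mu(B)\,\mu\{x:\operatorname{dist}(x,B)\ge r\}\le e^{-r^2/n}.$$

Choose $r_n=o(n)$ with $e^{-r_n^2/n}\le\xi_n/(4k)$. Whenever $\mu_\Sigma(A)\ge\xi_n/2$, all $k$ words lie within distance $r_n$ of $A\cap\Sigma$ with conditional probability at least $1/2$. Thus, with probability at least $\xi_n/4$, we can turn $(X_1,\dots,X_k)$ into a confusable tuple in $A^k$ by changing at most $r_n$ letters of each word.

By Hoeffding's inequality, there is a sequence $\epsilon_n'\to0$ such that the joint type of $(X_1,\dots,X_k)$ is within $\epsilon'_n$ of $V$ except with probability $\xi_n/8$. The outcomes with both properties have total probability at least $\xi_n/8$, and each has probability at most $2^{-nH(V)+o(n)}$. There are thus at least $2^{nH(V)-o(n)}$ of them.

Each such outcome yields an $\epsilon_n$-good tuple in $A^k$, with $\epsilon_n:=\epsilon_n'+kr_n/n$. Since $r_n=o(n)$, each tuple is obtained from at most $2^{o(n)}$ outcomes. $\square$

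We use the container lemma in the form given in [15, Section 3]. For a hypergraph $\mathcal H$, let $v(\mathcal H)$ and $e(\mathcal H)$ be its numbers of vertices and edges. Let $\Gamma_\ell(\mathcal H)$ be the largest number of edges containing a given set of $\ell$ vertices.

**Lemma 7** ([15])**.** *Let $\mathcal H$ be a $k$-uniform hypergraph with at least one edge. Suppose that positive integers $b$ and $r$ satisfy*

$$\Gamma_\ell(\mathcal H)\le\Big(\frac b{v(\mathcal H)}\Big)^{\ell-1}\frac{e(\mathcal H)}r\qquad\text{for all }\ell\in[k].$$

*Then there is a family of vertex sets, indexed by sets of at most $(k-1)b$ vertices, such that every independent set lies in a member of the family and every member has at most $v(\mathcal H)-2^{-k(k+1)}r$ vertices.*

**Lemma 8.** *Let $\eta>0$ and $N=N_n\ge2^{n(J+2\eta)}$. For all large $n$, the probability that $N$ independent uniform words from $\mathcal T_n$ form a zero-error $L$-list code is at most $(2\beta_n)^N$.*

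*Proof.* Let $\mathcal H$ have vertex set $\Omega:=[N]\times\mathcal T_n$. Its edges are the sets $\{(m_i,x_i)\}_{i=1}^k$ in which the labels $m_i$ are distinct and $(x_1,\dots,x_k)$ is $\epsilon_n$-good. If $f$ is a zero-error code, then $\{(m,f(m))\}_{m\in[N]}$ is independent in $\mathcal H$.

Let $C\subseteq\Omega$ have $|C|\ge\beta_n|\Omega|$. The words that occur in $C$ with at least $\beta_nN/2$ labels form a set of size at least $\beta_n|\mathcal T_n|/2$. By Lemma 6,

$$e(\mathcal H[C])\ge\frac{(\beta_nN/2-k)^k}{k!}\,2^{nH(V)-o(n)}=N^k2^{nH(V)-o(n)}.$$

Let $V_{[\ell]}$ be the marginal of $V$ on $\ell$ coordinates. Counting conditional types gives

$$\Gamma_\ell(\mathcal H[C])\le N^{k-\ell}\,2^{n(H(V)-H(V_{[\ell]}))+o(n)}. \tag{9}$$

Since $V$ is exchangeable, $H(V_{[\ell]})$ is concave in $\ell$. Hence $\ell H(Q)-H(V_{[\ell]})$ is convex in $\ell$. It equals $0$ at $\ell=1$ and $LJ$ at $\ell=k$, so

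$$\ell H(Q)-H(V_{[\ell]})\le(\ell-1)J\qquad\text{for all }\ell\in[k]. \tag{10}$$

Take $b:=\lceil2^{nJ}\rceil$ and $r:=\lceil2^{-n\eta}|\Omega|\rceil$. Since $|C|\le|\Omega|=N2^{nH(Q)+o(n)}$,

$$\Big(\frac b{|C|}\Big)^{\ell-1}\frac{e(\mathcal H[C])}r\ge N^{k-\ell}\,2^{n(H(V)-\ell H(Q)+(\ell-1)J+\eta)-o(n)}.$$

By (10), this exceeds the bound (9) for large $n$. So Lemma 7 applies to $\mathcal H[C]$ for every such $C$.

Start from $\Omega$ and apply Lemma 7 repeatedly, until every container has fewer than $\beta_n|\Omega|$ vertices. Each application removes at least $2^{-k(k+1)}2^{-n\eta}|\Omega|$ vertices, so the recursion has depth $O(2^{n\eta})$. Each application creates at most $(|\Omega|+1)^{Lb}$ containers. The logarithm of the final number of containers is therefore

$$O\big(2^{n(J+\eta)}(n+\log N)\big)=o(N).$$

For a final container $C$, let $C_m:=\{x:(m,x)\in C\}$. The random codebook lies in $C$ with probability $\prod_m(|C_m|/|\mathcal T_n|)$. By the inequality of arithmetic and geometric means, this is at most $\beta_n^N$. A union bound over the containers completes the proof. $\square$

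**Fixed $d$.** Let $R>R_{L,d}(G,P)$, and let $Q$ attain (3). Choose $\eta>0$ with $R-dD(Q\|P)>J+3\eta$, and choose types $Q_n$ as above.

The number of messages whose $d$ words all lie in $\mathcal T_n$ is binomial with mean $2^{n(R-dD(Q\|P))+o(n)}$. With probability tending to one, it is at least $N:=\lceil2^{n(J+2\eta)}\rceil$. Condition on the set of these messages, and keep $N$ of them. Their words are independent and uniform on $\mathcal T_n$. By Lemma 8 with $\beta_n=1/(4d)$, the probability that one of their $d^N$ selections is valid is at most $2^{-N}$.

**Growing $d$.** Let $R>J_{L+1}(G,P)$ and $\log d_n=o(n)$. By Hoeffding's inequality there is a sequence $\zeta_n\to0$ such that a word drawn from $P^n$ has type within $\zeta_n$ of $P$ except with probability $o(1/d_n)$. Call these types typical. By Markov's inequality, with probability tending to one at least $M_n/2$ messages have only words of typical type.

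In that event, a valid selection contains

$$N:=\Big\lceil \frac{M_n}{2(n+1)^{|\mathcal X|}}\Big\rceil$$

words of one typical type. Let $Q_n$ be the typical type that maximizes the probability in Lemma 8. Apply that lemma with $Q=P$ and $\beta_n=1/(d_n(n+1)^{|\mathcal X|+1})$. A union bound over the type, the $N$ messages, and their selections gives

$$\pi_n(M_n,d_n)\le o(1)+(n+1)^{|\mathcal X|}\Big(\frac{eM_n}N\cdot d_n\cdot2\beta_n\Big)^N\le o(1)+(n+1)^{|\mathcal X|}\Big(\frac{4e}{n+1}\Big)^N.$$

The right side tends to zero. $\blacksquare$

### D. Proof of Theorem 3

We begin with two lemmas that use no product structure. Let $\sim$ be a symmetric relation on a finite set with a distribution $\mu$. Let $X$ have distribution $\mu$, and put

$$\deg(x):=\mu\{y:y\sim x\},\qquad q:=\mathbb E\deg(X).$$

Each of $N$ messages has two slots, and all slots hold independent words with distribution $\mu$. We write $\bar u$ for the sibling of $u$, and $u\sim v$ when the words in $u$ and $v$ are related. A selection is valid if no two selected slots are related. Set

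$$\lambda:=2Nq.$$

**Lemma 9.** *Let $\lambda<1$, $\tau>0$, and $\beta:=\mu\{x:\deg(x)>\tau\}$. The probability that no valid selection exists is at most $16N(\beta+\tau)^2/(1-\lambda)^3$.*

*Proof.* Call a slot *heavy* if its word has degree above $\tau$, and *light* otherwise. Form a directed graph on the slots. It has an arc $u\to\bar u$ for each heavy $u$, and an arc $u\to\bar v$ whenever $u\sim v$ are light slots of different messages.

This is the implication graph of the 2-SAT formula that asks for a valid selection of light slots. If that formula is unsatisfiable, some slot lies in the same strongly connected component as its sibling [21]. Among all such slots $u$, and all paths from $u$ to $\bar u$, choose a shortest path

$$u\to w_1\to\dots\to w_i=\bar u.$$

By minimality, $w_1,\dots,w_i$ belong to distinct messages. Continue along a path from $\bar u$ to $u$, and stop just before the first slot whose message has already been visited. This gives slots $w_1,\dots,w_s$ of distinct messages, with $s\ge i$, such that:

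1. $w_j\sim\bar w_{j+1}$ for all $j<s$;
2. $\bar w_1$ is heavy, or is related to a light slot among $\bar w_2,\dots,\bar w_s$;
3. $w_s$ is heavy, or is related to a light slot of one of the first $s-1$ messages.

Fix such a sequence of slots. The events in 1 involve disjoint pairs of slots and do not involve $\bar w_1$ or $w_s$. Their joint probability is $q^{s-1}$. After revealing these pairs, reveal the word in $\bar w_1$ and then the word in $w_s$. Each of 2 and 3 has conditional probability at most $\beta+2s\tau$.

There are at most $(2N)^s$ sequences of length $s$. The probability of failure is therefore at most

$$2N\sum_{s\ge1}\lambda^{s-1}(\beta+2s\tau)^2\le8N(\beta+\tau)^2\sum_{s\ge1}s^2\lambda^{s-1}\le\frac{16N(\beta+\tau)^2}{(1-\lambda)^3}.\qquad\square$$

**Lemma 10.** *Let $N\to\infty$, with the relation and $\mu$ allowed to depend on $N$. Suppose that all degrees are at most $\tau:=N^{-0.99}$ and that $\lambda\ge1+N^{-0.001}$. Then the probability that a valid selection exists tends to zero.*

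*Proof.* Put $t:=\lceil N^{0.002}\rceil$ and $\kappa:=2N\tau^2=2N^{-0.98}$. For large $N$ we have $q\ge1/(2N)$, $\tau\le\kappa<1$, and $\kappa\lambda^t\ge1$.

A *loop at $u$* is a sequence of slots $w_1,\dots,w_t$, from distinct messages other than that of $u$, such that

$$u\sim\bar w_1,\qquad w_j\sim\bar w_{j+1}\ \ (j<t),\qquad w_t\sim u.$$

Selecting $u$ would force $w_1,\dots,w_t$ in turn, so no valid selection contains $u$.

A *snake* consists of a center slot $u$, a loop at $u$, and a loop at $\bar u$, using $2t+1$ distinct messages. A snake rules out every valid selection. Its required relations partition its $4t+2$ slots into *groups*: $2t-2$ pairs and two triples. Call the snake *clean* if no two slots in different groups are related. Let $Z$ be the number of clean snakes.

**First moment.** Put

$$\omega:=2N\lambda^{t-1}\,\mathbb E[\deg(X)^2]\ \ge\ \lambda^tq\ \ge\ \frac{\lambda^t}{2N}.$$

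Since $t^2=o(N)$, the expected number of snakes is $(1-o(1))\,2N\omega^2$.

Given that a particular sequence of slots is a snake, its groups are independent. The word in each slot then has density at most $(\tau/q)^2$ with respect to $\mu$. Two slots in different groups are thus related with probability at most $\tau^3/q^2\le4N^{-0.97}$. There are $O(t^2)$ such pairs, so

$$\mathbb EZ=(1-o(1))\,2N\omega^2. \tag{11}$$

**Loops that meet a given snake.** Condition on all the words of a clean snake $S$. We bound the expected number of loops at a slot that holds a given word $x$. Loops that avoid the messages of $S$ contribute at most

$$f_0(x):=2N\lambda^{t-1}\deg(x)^2.$$

This function has mean $\omega$ and is at most $\kappa\lambda^t$.

Any other loop splits into $r\ge1$ maximal *runs* of messages of $S$, together with $r-1$ nonempty inner *gaps* and two outer gaps, which may be empty.

Within a run, cleanliness forces $\bar w_{j+1}$ to lie in the group of $w_j$. The next slot is therefore determined unless that group is a triple, in which case there are two options. Different steps use disjoint pairs of slots, so each triple is used at most once. Counting its position, length, first slot, and these options, a run can be chosen in at most $t\cdot t\cdot(4t+2)\cdot4\le K:=24t^3$ ways.

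Fix the runs. Each gap then lies between two prescribed words. The expected number of ways to fill a gap with $j\ge1$ messages is at most

$$(2N)^j\tau^2q^{j-1}\le\kappa\lambda^j.$$

Different gaps use different messages, so these bounds multiply. If $g\ge1$ gaps are nonempty, the contribution is at most $\kappa^g\lambda^t$. If $g=0$, it is at most $1\le\kappa\lambda^t$. As $g\ge r-1$, the contribution is always at most $\kappa^{\max(1,r-1)}\lambda^t$.

Averaging over $x$ gains another factor $\kappa$. Indeed, if both outer gaps are nonempty, then $g=r+1$. Otherwise $x$ must be related to a prescribed word of $S$, which has probability at most $\tau\le\kappa$.

Sum over $r$ and over the at most $K^r$ choices of runs, using $K\kappa\to0$. The loops that meet $S$ contribute at most $f_1(x)$, where

$$\max_xf_1(x)\le3K^2\kappa\lambda^t,\qquad\mathbb Ef_1(X)\le3K^2\kappa^2\lambda^t=O(t^6N^{-0.96})\,\omega=o(\omega).$$

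**Second moment.** The two loops of a snake use disjoint sets of messages. The events that two specified sequences are these loops are therefore independent, given $S$ and the two words of the central message. Conditionally on $S$, the expected number of snakes centered outside $S$ is at most

$$2N\big(\mathbb Ef_0(X)+\mathbb Ef_1(X)\big)^2=(1+o(1))\,2N\omega^2.$$

The expected number centered in $S$ is at most

$$(4t+2)\big(4K^2\kappa\lambda^t\big)^2=O(t^{13}N^{-0.96})\cdot2N\omega^2=o(2N\omega^2).$$

Together with (11), this gives $\mathbb E[Z^2]\le(1+o(1))(\mathbb EZ)^2$. Hence $\Pr\{Z>0\}\to1$. $\square$

**Application to the channel.** Let $\sim$ denote confusability, and write $I:=I_2(G,P)>0$. Define

$$V(x,y):=2^{I}P(x)P(y)\mathbf 1\{x\sim y\}.$$

This is a symmetric distribution. Its marginal $Q$ has full support, because $x\sim x$ for all $x$. Put $D_0:=D(Q\|P)$ and $\iota:=D(V\|Q^2)$. Then

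$$I=D(V\|P^2)=\iota+2D_0.$$

Moreover $\iota>0$. Otherwise $V=Q^2$ would have full support, all pairs would be confusable, and $I$ would vanish.

For $x\in\mathcal X^n$, let $\psi(x):=\log(Q^n(x)/P^n(x))$. By the definition of $Q$,

$$P^n\{y:y\sim x\}=2^{\psi(x)-nI}. \tag{12}$$

Put $\eta:=\iota/1000$ and

$$A:=\{x\in\mathcal X^n:|\psi(x)-nD_0|\le n\eta\}.$$

By Hoeffding's inequality there is $c_0>0$ such that $Q^n(A)\ge1-2^{-c_0n}$ for large $n$. Set

$$\gamma:=\min\{\iota/4,\ c_0/2\},\qquad c:=\min\{\gamma/2,\ \iota/2000\}.$$

**Below the threshold.** Apply Lemma 9 with $\mu=P^n$, $N=M_n$, and $\tau=2^{-n(I/2+\gamma)}$. Here $q=2^{-nI}$, so $\lambda\le1-2^{-cn}$.

By (12), a heavy word satisfies $\psi(x)>n(I/2-\gamma)\ge n(D_0+\iota/4)$. In particular it lies outside $A$. Hence

$$\beta=\sum_{x\text{ heavy}}Q^n(x)2^{-\psi(x)}\le2^{-n(I/2-\gamma+c_0)}\le\tau.$$

Lemma 9 now gives

$$1-\pi_n(M_n,2)\le32\cdot2^{-n(2\gamma-3c)}\to0.$$

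**Above the threshold.** By monotonicity we may take $M_n=\lceil(1+2^{-cn})2^{nI-1}\rceil$. Let $\rho:=P^n(A)$. For large $n$,

$$\tfrac12\,2^{-n(D_0+\eta)}\le\rho\le2^{-n(D_0-\eta)},\qquad\tfrac18\,2^{0.998n\iota}\le M_n\rho^2\le2^{1.002n\iota}.$$

By Chebyshev's inequality, with probability tending to one at least

$$N:=\big\lfloor(1-2^{-n\iota/4})M_n\rho^2\big\rfloor$$

messages have both words in $A$. Condition on the set of these messages, and keep $N$ of them. Their words are independent with distribution $\mu=P^n(\,\cdot\mid A)$.

By (12), every word of $A$ has $\mu$-degree at most

$$2^{n(D_0+\eta-I)}/\rho\le2\cdot2^{-0.998n\iota}\le N^{-0.99}$$

for large $n$. In addition,

$$q=\frac{2^{-nI}\,V^n(A\times A)}{\rho^2}\ge\frac{2^{-nI}(1-2\cdot2^{-c_0n})}{\rho^2}.$$

It follows that, for large $n$,

$$\lambda\ge(1+2^{-cn})(1-2\cdot2^{-n\iota/4})(1-2\cdot2^{-c_0n})\ge1+\tfrac12\,2^{-cn}\ge1+N^{-0.001}.$$

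By Lemma 10, with probability tending to one these $N$ messages have no valid selection. Hence $\pi_n(M_n,2)\to0$. $\blacksquare$

## V. Conclusion

For codewords with i.i.d. letters and a fixed list size, we found the threshold rate for selecting a zero-error list code from $d\ge2$ random candidates per message. Two candidates already reach the rate $I_{L+1}(G,P)$ without abandoning any message. On the identity channel, the threshold gives an operational meaning to the Rényi entropies of orders $2,\frac32,\frac43,\dots$. For unique decoding with two candidates and $I_2(G,P)>0$, the critical number of messages is $\frac12\,2^{nI_2(G,P)}$. For other values of $(L,d)$ we determined only the exponent, and the subexponential factors remain open.
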